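# An exactly χ² statistic for the reliability of ensemble forecasts, with the optimal rate of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised goodness-of-fit statistic for rank histograms is asymptotically χ² distributed if the forecasts are reliable and the ranks are stationary and ergodic. We construct a randomised statistic that is exactly χ² distributed for every sample size, every lead time and every reliable forecasting system. We then determine how close such a statistic can be to the original one. For $N$ forecasts with lead time $L$ and weakly dependent ranks with long-run variance of order $\sigma^2$, the difference is of order $L/(\sigma\sqrt N)$ in probability. No exactly distribution-free statistic achieves a better rate. Under stationarity and ergodicity alone, the difference still tends to zero. Without these assumptions, the original test can reject a reliable system with probability approaching one.

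## 1. Introduction

An ensemble forecasting system is reliable if, given what was known when a forecast was made, the verification is statistically indistinguishable from the ensemble members. The usual diagnostic is the histogram of the ranks of the verifications (Anderson, 1996; Hamill, 2001). When the lead time $L$ exceeds one time step, successive forecasts overlap, the ranks become dependent, and Pearson's test no longer applies. Bröcker (2018) observed that reliability confines the correlations to lags below $L$. He estimated them from the data and showed that the resulting statistic $t$ is asymptotically χ² distributed, provided that the ranks are stationary and ergodic.

This proviso is not part of the hypothesis being tested, and the limit theorem gives no guarantee for a finite archive. Later work has addressed parts of the problem. Bröcker and Ben Bouallègue (2020) treat stratified histograms, and Bröcker (2020) develops uniform tests for unit lead time. Dempsey and Huch (2025) prove central limit theorems for lagged martingale differences, allowing for growing lags and random limiting variances. These results are asymptotic. The e-value tests of Arnold et al. (2023), also used by Grob et al. (2026), are valid in finite samples. They rest on Markov's inequality and on averaging over $L$ subsamples, and do not reproduce the χ² test.

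For the mean of bounded scalar data, finite-sample validity is known to be compatible with asymptotic efficiency (Romano and Wolf, 2000). The closest result is that of Martinez-Taboada and Ramdas (2026). Their confidence intervals are valid under martingale dependence, which corresponds to $L=1$, and have the Gaussian width to first order for independent data. General existence questions for exact $p$-values are studied by Zhang et al. (2024).

In this paper we construct a statistic $T$ whose distribution under reliability is χ² exactly, and we find the optimal rate at which such a statistic can approach $t$. The rate is $L/(\sigma\sqrt N)$. It equals $N^{-1/2}$ for fixed lead time, $\sqrt{L/N}$ if the long-run variance $\sigma^2$ is proportional to $L$, and $L/\sqrt N$ if the ranks happen to be independent. Loosely speaking, an exact statistic can resolve the histogram counts to within about $L$ cases, and no more finely.

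Several ingredients are borrowed. Hedging a solution of the heat equation is the game-theoretic form of Lindeberg's method (Shafer and Vovk, 2001), and tracking a Gaussian prediction in this way also underlies Martinez-Taboada and Ramdas (2026). The use of realised variation goes back to Föllmer (1981). We hedge an entire density, and combine this with maximal couplings (Lindvall, 1992) on dyadic time scales. The scheme is related in spirit to those of Komlós et al. (1975) and Eldan et al. (2020).

## 2. The generalised goodness-of-fit test revisited

Let $R(1),\dots,R(N)$ be the ranks, with values in $\{1,\dots,K\}$, and let $\mathcal F_n$ be generated by the ranks up to time $n$ (trivial for $n\le0$). We call the system *reliable* if
$$\mathbb P(R(n)=k\mid\mathcal F_{n-L})=1/K\qquad\text{for all }n,k.\tag{1}$$
Bröcker (2018) derives (1) from reliability of the ensemble. Conversely, every law satisfying (1) comes from a reliable ensemble. To see this, draw $K$ fresh independent uniform numbers at each time, declare the $R(n)$-th smallest to be the verification, and use the others in random order as ensemble members.

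Following Jolliffe and Primo (2008), fix orthonormal contrasts $w^{(1)},\dots,w^{(\kappa)}\in\mathbb R^K$, that is, orthonormal vectors whose components sum to zero. Let $Z(n)\in\mathbb R^\kappa$ have components $\sqrt K\,w^{(k)}_{R(n)}$, with $Z(n)=0$ for $n\le0$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the corresponding $L^p$ norm. By (1), for $n\ge1$,
$$\|Z(n)\|^2\le K,\qquad \mathbb E[Z(n)\mid\mathcal F_{n-L}]=0,\qquad \mathbb E[Z(n)Z(n)^T\mid\mathcal F_{n-L}]=I.\tag{2}$$
Put $S(n)=Z(1)+\dots+Z(n)$ and
$$Q(n)=Z(n)Z(n)^T+\sum_{l=1}^{L-1}\big\{Z(n)Z(n-l)^T+Z(n-l)Z(n)^T\big\},\qquad \hat\Upsilon_n=\frac1n\sum_{i\le n}Q(i).$$
Replacing $Z(i)Z(i)^T$ by $I$ in $\hat\Upsilon_n$ gives Bröcker's estimator $\Upsilon_n$, with products that reach beyond the record omitted. His statistic is
$$t=\|\hat e\|^2,\qquad \hat e=\Upsilon_N^{-1/2}S(N)/\sqrt N.$$
We set the inverse square root of a symmetric matrix to zero if the matrix is not positive definite. If the ranks are stationary and ergodic, $\hat\Upsilon_n$ converges almost surely. If the limit is nonsingular, Bröcker's theorem states that $t$ is asymptotically $\chi^2_\kappa$.

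Reliability alone does not suffice, because (1) allows the correlations to react to the past. The following example is a version of sampling to a foregone conclusion (Robbins, 1952). Take $L=2$, $N$ even, and a single contrast with $w_{K+1-j}=-w_j$. Let $c_\alpha$ be the critical value at level $\alpha$, let $U_1,U_2,\dots$ be independent uniform ranks, and put $\zeta_j=\sqrt K w_{U_j}$. Let $\nu$ be the first $j\in[N^{2/3},N/2]$ with $(\zeta_1+\dots+\zeta_j)^2>2c_\alpha j$, and $\nu=N/2$ if there is none. Define
$$R(2j-1)=U_j,\qquad R(2j)=\begin{cases}U_j,&j\le\nu,\\K+1-U_j,&j>\nu.\end{cases}$$
The event $\{j\le\nu\}$ is determined by $U_1,\dots,U_{j-1}$, so (1) holds.

We have $S(N)=2\sum_{j\le\nu}\zeta_j$. Further, $N\Upsilon_N=4\nu+O_{\mathbb P}(\sqrt N)$, since the remainder consists of martingales with bounded increments $\pm2(\zeta_j^2-1)$ and $\pm2\zeta_j\zeta_{j+1}$. By Donsker's theorem, for each $a>1$ the probability that $\nu<N/2$ is asymptotically at least the probability that a Brownian motion $B$ satisfies $B(r)^2>2c_\alpha r$ for some $r\in[1,a]$. The latter tends to one as $a\to\infty$, by the law of the iterated logarithm. Hence $\mathbb P(t>c_\alpha)\to1$: the worst-case size of the test tends to one.

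## 3. Exact tests under serial dependence

We first state the results and then give the construction. The error estimates are deferred to the appendices.

Exactness will require nothing beyond (1). For the rate, we say that *Condition (A)* holds with constants $A\ge1$ and $0<\sigma^2\le AL$ if there is a symmetric matrix $\Upsilon$ with eigenvalues in $[\sigma^2,A\sigma^2]$ such that, for all $p\ge2$ and $0\le i<i+m\le N$,
$$\Big\|\max_{j\le m}\|S(i+j)-S(i)\|\Big\|_p\le A\sigma\sqrt{pm},\tag{A1}$$
$$\Big\|\max_{j\le m}\Big\|\sum_{n=i+1}^{i+j}(Q(n)-\Upsilon)\Big\|\Big\|_p\le A\sigma^2p\sqrt{Lm}\qquad\text{if }m\ge L.\tag{A2}$$
Section 4 verifies this for ranks with finite range of dependence. We write
$$J=\sigma^2N/L^2.$$

**Theorem 1.** *There is a random vector $e\in\mathbb R^\kappa$, computed from the ranks, the lead time and independent random numbers, with the following properties for every reliable system. Put $T=\|e\|^2$.*

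*(a) For all $N$ and $L$, the vector $e$ is standard normal. Thus $T$ has exactly the $\chi^2_\kappa$ distribution.*

*(b) If $L$ is fixed and $\hat\Upsilon_n$ converges almost surely to a positive definite, possibly random, matrix, then $e-\hat e\to0$ and $T-t\to0$ in probability.*

*(c) Under Condition (A) there is a constant $C$, depending only on $K$ and $A$, such that for $J\ge3$ and $u\ge3$,*
$$\mathbb P\Big(\|e-\hat e\|>u\,\frac{L}{\sigma\sqrt N}\Big)\le C\Big\{\frac{\log^{\kappa+4}u}{u}+\frac{\log^{\kappa+3}J}{\sqrt J}\Big\}.\tag{3}$$
*In particular, $T-t=O_{\mathbb P}(L/(\sigma\sqrt N))$ whenever $J\to\infty$ with $A$ fixed.*

Parts (a) and (b) together contain Bröcker's theorem. The construction uses neither $A$ nor $\sigma$.

Let $\pi^*$ and $\pi$ be the $\chi^2_\kappa$ $p$-values of $T$ and $t$. They are the same bounded Lipschitz function of $e$ and $\hat e$, respectively, so integrating (3) over $u\le\sqrt J$ gives
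$$\mathbb E|\pi^*-\pi|\le CJ^{-1/2}\log^{\kappa+5}J.\tag{4}$$
The left side is the probability that the two tests disagree, averaged over the significance level.

The rate in (c) is optimal for every lead time $L\ge2$ and for long-run variances ranging from $1$ to $L/2$.

**Theorem 2.** *Let the positive integers $L$ and $\ell$ depend on $N$, with $2\ell\le L$ and $J=\ell N/L^2\to\infty$. Counting back from $N$, divide time into runs of length $\ell$. Let the ranks be constant on each run, and independent and uniform across runs. This system is reliable and satisfies Condition (A) with $\sigma^2=\ell$ and $A$ depending only on $K$.*

*Let $T'$ be any, possibly randomised, statistic whose distribution for given $N$ and $L$ is the same for all reliable systems. Then there is $c'>0$ such that, for the system just described and all large $N$,*
$$\mathbb P\Big(|T'-t|>c'\,\frac{L}{\sigma\sqrt N}\Big)\ge c'.$$

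We now construct $e$. The idea is to maintain a density that predicts $\sqrt N\hat e$ and becomes narrower as the ranks arrive. If this density is a martingale, sampling backwards through the predictions reproduces the initial normal distribution exactly. We write $d_{\rm TV}$ for half the $L^1$ distance.

**Lemma 1.** *Let $0=n_0<\dots<n_M\le N$. Let $g_s$ and $f_s$ be $\mathcal F_{n_s}$-measurable positive probability densities with $\mathbb E[f_{s+1}(x)\mid\mathcal F_{n_s}]=g_s(x)$. Using fresh random numbers for each step, draw $x_M$ from $g_M$, and for $s=M,\dots,1$ proceed as follows. With probability $\min\{1,f_s(x_s)/g_s(x_s)\}$ put $x_{s-1}=x_s$. Otherwise draw $x_{s-1}$ from the density proportional to $(f_s-g_s)_+$.*

*Then $x_s$ has density $g_s$ given $\mathcal F_{n_s}$. Moreover, with $V_s=d_{\rm TV}(f_s,g_s)$ and any event $\Lambda$,*
$$\mathbb P(x_0\ne x_s)\le2\,\mathbb P(\Lambda^c)+2\sum_{i=1}^s\mathbb E[V_i1_\Lambda].\tag{5}$$

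*Proof.* Suppose that $x_s$ has density $g_s$ given $\mathcal F_{n_s}$. Under the same conditioning, $x_{s-1}$ then has density $\min(f_s,g_s)+(f_s-g_s)_+=f_s$ and differs from $x_s$ with probability $V_s$. Conditioning on $\mathcal F_{n_{s-1}}$ turns $f_s$ into $g_{s-1}$. The first claim follows by backward induction.

The sum $\bar V_i=V_1+\dots+V_i$ is $\mathcal F_{n_i}$-measurable. Therefore
$$\mathbb P(x_0\ne x_s)\le\mathbb P(\bar V_s>1)+\mathbb E\sum_{i\le s}V_i1_{\{\bar V_i\le1\}}\le2\,\mathbb E\min(1,\bar V_s),$$
which implies (5). ∎

The densities will come from a deterministic expansion in which the coefficient of each observation is known $L$ steps in advance. Let $b>0$ satisfy $\beta:=Lb\le1/4$, and put $\varrho=\log(1/\beta)$. For vectors $y_1,\dots,y_m$ of norm at most $b$, with $y_j=0$ for $j\le0$, define
$$\mu_j=\sum_{i\le j}y_i,\qquad v_j=\mu_{j-1}-\mu_{j-L},\qquad q_j=y_jy_j^T+y_jv_j^T+v_jy_j^T,$$
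$$\Sigma_j=I-\sum_{i\le j}q_i,\qquad r_j=\|y_j\|\big(b^2+\|v_j\|^2+\|\Sigma_{j-1}-\Sigma_{j-L}\|\big).$$
Let $\phi_j$ be the density of $\mathcal N(\mu_j,\Sigma_j)$, and $\nabla\phi_j$ its gradient with respect to the mean.

**Lemma 2.** *There is a constant $c$, depending only on $\kappa$, with the following property. Suppose that $y_j=0$ unless*
$$\|\Sigma_{j-L}-I\|\le\tfrac34,\qquad\|\mu_{j-L}\|\le\varrho,\qquad\sum_{i\le j-L}r_i\le\beta\varrho^2.\tag{6}$$
*Then all $\Sigma_j$ are positive definite, and for all $z\in\mathbb R^\kappa$,*
$$\Big|\phi_m(z)-\phi_0(z)-\sum_{j=1}^my_j^T\nabla\phi_{j-L}(z)\Big|\le h(z):=c\,\beta\varrho^2e^{-(\|z\|-\varrho)_+}.\tag{7}$$

The proof is in Appendix A.

If $N<4L$, we let $e$ be an independent standard normal vector. Otherwise we divide the record into stages $(n_s,n_{s+1}]$, writing $\tau_s=N-n_s$ for the remaining time. Put $n_0=0$ and
$$n_1=\min\{\lceil L\log^4(N/L)\rceil,\lfloor N/2\rfloor\},\qquad m_s=\min\{n_s,\lfloor\tau_s/2\rfloor\},\qquad n_{s+1}=n_s+m_s\quad(s\ge1).\tag{8}$$
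We stop at the first index $M$ with $\tau_M<2L$. For $s\ge1$, the numbers $n_s$, $\tau_s$ and (if $s<M$) $m_s$ are at least $L$. We also have $\tau_{s+1}\ge\tau_s/2$ throughout.

Let $W_0=0$ and $W_s=\hat\Upsilon_{n_s}^{-1/2}$ for $s\ge1$. Put $b_s=\|W_s\|\sqrt{K/\tau_s}$ and $\beta_s=Lb_s$. Stage $s$ is *active* if
$$1\le s<M\qquad\text{and}\qquad0<4\beta_s\le\sqrt{m_s/\tau_s}.$$
In an active stage we apply Lemma 2 with $b=b_s$, $m=m_s$ and, recursively,
$$y_j=\begin{cases}W_sZ(n_s+j)/\sqrt{\tau_s}&\text{if }j\ge L\text{ and (6) holds},\\0&\text{otherwise.}\end{cases}\tag{9}$$
In an inactive stage we take $y_j=0$ and $h=0$. In both cases put $\epsilon_s=\int h$ and
$$g=\frac{\phi_0+h}{1+\epsilon_s},\qquad f=g+\frac1{1+\epsilon_s}\sum_jy_j^T\nabla\phi_{j-L}.\tag{10}$$
The gradients integrate to zero, and $f\ge\phi_m/(1+\epsilon_s)$ by (7). Hence $f$ and $g$ are positive probability densities for every sequence of ranks, and
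$$d_{\rm TV}(g,\phi_0)\le\epsilon_s,\qquad d_{\rm TV}(f,\phi_m)\le\epsilon_s.\tag{11}$$
Let $g_s$ and $f_{s+1}$ be the densities of $W_sS(n_s)+\sqrt{\tau_s}\,z$ when $z$ has density $g$ and $f$, respectively. For $s=M$ only $g_M$ is needed. We run the scheme of Lemma 1 and put
$$e=x_0/\sqrt N.$$

*Proof of Theorem 1(a).* For $j\ge L$, everything in the term $y_j^T\nabla\phi_{j-L}$ except $Z(n_s+j)$ is $\mathcal F_{n_s+j-L}$-measurable. By (2), the term has mean zero given $\mathcal F_{n_s}$. Thus $\mathbb E[f_{s+1}(x)\mid\mathcal F_{n_s}]=g_s(x)$, and Lemma 1 shows that $x_0$ has density $g_0$. This is the density of $\mathcal N(0,NI)$. ∎

Parts (b) and (c) are proved in Appendix B, and Theorem 2 in Appendix C.

It remains to discuss power. In the setting of (b), $T-t\to0$ also under every contiguous sequence of alternatives, so no local power is lost. For distant alternatives the construction carries no guarantee, and we add a safeguard. With $d=S(N)/\sqrt N$ and $N\ge2$, put
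$$\pi_H=2\kappa\exp\Big(-\frac{\max_kd_k^2}{2KL}\Big),\qquad\tilde\pi=\min\Big\{\frac{N\pi^*}{N-1},\,N\pi_H\Big\}.\tag{12}$$
By inequality (14) in Appendix A, $\mathbb P(\pi_H\le x)\le x$ for all $x>0$. For every reliable system and $\alpha\in(0,1)$ we therefore have
$$\alpha(1-1/N)\le\mathbb P(\tilde\pi\le\alpha)\le\alpha.$$
For fixed $L$, we have $\tilde\pi\to0$ under any alternative for which $S(N)/N$ has a nonzero limit. In the setting of (b), $d$ is bounded in probability, so $\tilde\pi-\pi\to0$ in probability, under contiguous alternatives as well.

## 4. Examples

The test consists of the following steps.

1. Compute $Z(n)$, $S(n)$ and the stages (8).
2. For each stage, compute $W_s$, the vectors (9), and the densities $g_s$ and $f_{s+1}$ from (10).
3. Sample $x_M,\dots,x_0$ as in Lemma 1.
4. Refer $T=\|x_0\|^2/N$ to the $\chi^2_\kappa$ distribution, with the safeguard (12) if desired.

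The first example below verifies Condition (A). The second shows that some stability of the correlations is needed in Theorem 1(b).

**Example 1: Finite range of dependence.** Let $\ell\le L$ and $B\ge1$. Suppose that, for every $i$, the ranks up to time $i$ are independent of the ranks from time $i+\ell$ onwards. Suppose also that a symmetric matrix $\Upsilon$ with eigenvalues in $[\ell/B,B\ell]$ satisfies
$$\Big\|\sum_{n=i+1}^j(\mathbb EQ(n)-\Upsilon)\Big\|\le B\ell L\qquad\text{for all }0\le i<j\le N.$$
Then Condition (A) holds with $\sigma^2=\ell/B$ and $A$ depending only on $K$ and $B$.

Indeed, (A1) follows from the moment inequality (13) in Appendix A. For (A2), write $Q=Q'+Q''$, where $Q''$ contains the lags $l\ge\ell$. The matrix $Q'(n)-\mathbb EQ'(n)$ is bounded by $C\ell$ and centred given $\mathcal F_{n-2\ell}$. The matrix $Q''(n)$ is centred given $\mathcal F_{n-\ell}$, and $\|Q''(n)\|_p\le C\sqrt{p\ell L}$ by (A1). By (13), the maximal partial sums of both have $L^p$ norm at most $Cp\ell\sqrt{Lm}$. The means contribute at most $B\ell L\le B\ell\sqrt{Lm}$.

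For fixed $L$, this covers the autoregressive example of Bröcker (2018), whose ranks are stationary with range $\ell=L$, provided that $\Upsilon$ is nonsingular. It also covers the system in Theorem 2. There $\mathbb EQ(n)=(2j-1)I$ at the $j$-th position of a run, so a full run contributes $\ell^2I$. At most two incomplete runs occur in any interval, and we may take $\Upsilon=\ell I$ and $B=1$.

**Example 2: A change point.** Take $L=2$, $\kappa=1$ and $N$ divisible by four. Under $\mathbb P_1$, let all ranks be independent. Under $\mathbb P_2$, let the ranks be independent in the first half of the record and come in independent equal pairs in the second half. Under $\mathbb P_i$ we have $\Upsilon_N\to(1+i)/2$, and $t$ is asymptotically $\chi^2_1$. Nevertheless, no test that has level $\alpha$ for all reliable systems can agree with Bröcker's test, with probability tending to one, under both laws.

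To prove this, let $G$ be standard normal and put
$$H_i(x)=\mathbb P\big\{(x+\sqrt{i/2}\,G)^2>c_\alpha(1+i)/2\big\}.$$
Given the first half of the record, Bröcker's test rejects under $\mathbb P_i$ with probability $H_i(S(N/2)/\sqrt N)+o_{\mathbb P}(1)$. For $X\sim\mathcal N(0,1/2)$ we have $\mathbb EH_i(X)=\alpha$, while $H_2(0)>H_1(0)$.

Now let the system choose at time $N/2$ the continuation with the larger $H_i$. This system is reliable, and its rejection probability tends to $\mathbb E\max\{H_1(X),H_2(X)\}>\alpha$. Its law is bounded by $\mathbb P_1+\mathbb P_2$. A test that agrees with Bröcker's under both laws therefore agrees with it here as well, and exceeds the level.

## 5. Conclusions and outlook

Reliability alone is enough to obtain a rank histogram statistic with an exact χ² distribution, at any lead time and sample size. Stationarity and ergodicity are then no longer needed for validity. They serve only to ensure that the exact statistic agrees asymptotically with the generalised goodness-of-fit statistic. Under weak dependence the discrepancy is of order $L/(\sigma\sqrt N)$, and no exactly distribution-free statistic improves on this rate.

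**Outlook and future work.** The proof of exactness uses only the first two properties in (2). It therefore applies unchanged to stratified histograms and to other bounded quantities that are centred at forecast time.

The statistic is randomised, and its constants have not been optimised. For short archives many stages will be inactive and the power may be low; we have not studied this numerically. The logarithmic factors in (3) and (4) are not claimed to be sharp, and their optimal form remains open.

## Appendix A. Basic inequalities

**Sums of lagged martingale differences.** Let $U(n)$ be adapted, with values in a Euclidean space, and suppose that $\mathbb E[U(n)\mid\mathcal F_{n-\ell}]=0$. Then, for $p\ge2$,
$$\Big\|\max_{j\le m}\Big\|\sum_{n=i+1}^{i+j}U(n)\Big\|\Big\|_p\le C\sqrt{p\ell m}\,\max_n\|U(n)\|_p,\tag{13}$$
where $C$ depends only on the dimension. To see this, split the sum into its $\ell$ residue classes, each of which is a martingale. To each coordinate apply Doob's inequality and the inequality $\|\sum_k\xi_k\|_p^2\le(p-1)\sum_k\|\xi_k\|_p^2$ for real martingale differences (Rio, 2009). The class sizes $m^{(l)}$ satisfy $\sum_l\sqrt{m^{(l)}}\le\sqrt{\ell m}$, which gives (13).

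Similarly, Hölder's inequality over the $L$ residue classes and Hoeffding's lemma give $\mathbb E\exp(\theta S_k(N))\le\exp(\theta^2KLN/2)$ for each coordinate $k$. Hence
$$\mathbb P(|d_k|\ge x)\le2\exp\{-x^2/(2KL)\}.\tag{14}$$

**Proof of Lemma 2.** We have $\|q_j\|\le2Lb\|y_j\|$ and $r_j\le3b\beta^2$. Over $L$ steps, the three quantities in (6) therefore change by at most $2\beta^2$, $\beta$ and $3\beta^3$. They do not change at a step with $y_j=0$. Induction gives, for all $j$,
$$\|\Sigma_j-I\|\le\tfrac78,\qquad\|\mu_j\|\le\varrho+\tfrac14,\qquad\sum_{i\le j}r_i\le2\beta\varrho^2.\tag{15}$$

On the compact convex set $\|\Sigma-I\|\le7/8$, all derivatives up to order three of the $\mathcal N(\mu,\Sigma)$ density with respect to $(\mu,\Sigma)$ are bounded by $Ce^{-\|z-\mu\|}$. In the expansions below, all intermediate means lie within $1/4$ of $\mu_j$. We write $O(x)$ for a term bounded in norm by $Cxe^{-\|z-\mu_j\|}$.

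Let $H$ be the Hessian of $\phi_{j-1}$ with respect to the mean. By the heat equation, the derivative with respect to $\Sigma$ in the direction $q$ is $\frac12\operatorname{tr}(qH)$. Since $\|q_j\|\le\|y_j\|/2$, Taylor's theorem yields
$$\phi_j-\phi_{j-1}=y_j^T\nabla\phi_{j-1}+\tfrac12y_j^THy_j-\tfrac12\operatorname{tr}(q_jH)+O(\|y_j\|\|q_j\|+\|y_j\|^3).$$
The two second-order terms add up to $-y_j^THv_j$. The remainder is $O(r_j)$, because $\|q_j\|\le b^2+2b\|v_j\|\le2b^2+\|v_j\|^2$. A second expansion gives
$$\nabla\phi_{j-L}=\nabla\phi_{j-1}-Hv_j+O(\|v_j\|^2+\|\Sigma_{j-1}-\Sigma_{j-L}\|).$$
Consequently $\phi_j-\phi_{j-1}=y_j^T\nabla\phi_{j-L}+O(r_j)$. Summing over $j$ and using (15) proves (7). ∎

## Appendix B. The approximation error

Here $C$ denotes constants depending only on $K$ and $A$, and we assume $N\ge4L$. Until the proof of part (c) we use only (A1) and the following consequence of (A2):
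$$\Big\|\max_{j\le m}\Big\|\sum_{n=i+1}^{i+j}Q(n)\Big\|\Big\|_p\le2A\sigma^2pm\qquad(m\ge L).\tag{16}$$
Taking $m=1$ in (A1) shows that $\sigma\ge1/(2A)$.

We need three standard facts.

- By Pinsker's inequality, $d_{\rm TV}(\mathcal N(\mu,\Sigma),\mathcal N(0,I))\le C(\|\mu\|+\|\Sigma-I\|)$. The bound is trivial if $\|\Sigma-I\|>1/2$.
- If the symmetric matrices $X,Y$ have eigenvalues at least $\lambda>0$, then $\|X^{-1/2}-Y^{-1/2}\|\le\frac12\lambda^{-3/2}\|X-Y\|$. This follows by writing $X^{-1/2}$ as a constant multiple of $\int_0^\infty(X+xI)^{-1}x^{-1/2}dx$.
- If $\|X\|_p\le Cp^\theta$ for all $p\ge2$, then $\mathbb P(|X|>a)\le C\exp(-a^{1/\theta}/C)$.

Let $\Lambda$ be the event that $\hat\Upsilon_{n_1},\dots,\hat\Upsilon_{n_M}$ and $\Upsilon_N$ all have eigenvalues at least $\sigma^2/2$. Put $\gamma_M=0$ and, for $1\le s<M$,
$$\gamma_s=\frac{\min\{\sqrt{2K}L/\sigma,\ \sqrt{m_s}/4\}}{\sqrt{\tau_s}},\qquad D_s=\max_{n_s<n\le n_{s+1}}\frac{n\|\hat\Upsilon_n-\hat\Upsilon_{n_s}\|}{\sigma^2m_s}.$$
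Note that $n(\hat\Upsilon_n-\hat\Upsilon_{n_s})=\sum_{n_s<i\le n}(Q(i)-\hat\Upsilon_{n_s})$.

The function $\eta(x)=x\log^{\kappa+2}(\exp(1)+1/x)$, with $\eta(0)=0$, satisfies $\eta(\theta x)\le C\sqrt\theta\,\eta(x)$ for $\theta\le1$. On $\Lambda$, an active stage has $\beta_s\le\gamma_s$, so that $\epsilon_s\le C\eta(\gamma_s)$. A stage $1\le s<M$ can be inactive on $\Lambda$ only if $\sqrt{m_s/\tau_s}=4\gamma_s$.

**One stage.** We claim that, for $1\le s<M$,
$$\mathbb E[V_{s+1}1_\Lambda]\le C\big\{\eta(\gamma_s)+\eta(\gamma_{s+1})+\sqrt{m_s/\tau_s}\,\|D_s\|_2\big\}.\tag{17}$$
We work on $\Lambda$ and drop the index $s$ from $m,\tau,W,b,\beta$. By (11) and the bound for normal distributions,
$$V_{s+1}\le\epsilon_s+\epsilon_{s+1}+C\min\{1,E_1+E_2+E_3\},$$
where
$$E_1=\frac{\|(W_{s+1}-W)S(n_{s+1})\|}{\sqrt\tau},\quad E_2=\Big\|\mu_m-\frac{W\{S(n_{s+1})-S(n_s)\}}{\sqrt\tau}\Big\|,\quad E_3=\Big\|\Sigma_m-\Big(1-\frac m\tau\Big)I\Big\|.$$
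We have $\|W_{s+1}-W\|\le CmD_s/(\sigma n_{s+1})$. By (A1), Cauchy–Schwarz and $m\le n_{s+1}$, it follows that $\mathbb E[E_11_\Lambda]\le C\sqrt{m/\tau}\,\|D_s\|_2$.

If the stage is inactive, then $\mu_m=0$ and $\Sigma_m=I$. By (A1), this case contributes at most $C\sqrt{m/\tau}=4C\gamma_s$ to the expectation of $E_2+E_3$.

Suppose now that the stage is active. Mark with a tilde the quantities obtained when condition (6) is omitted from (9). For $j\ge2L-1$ we have $\tilde q_j=WQ(n_s+j)W/\tau$. For smaller $j$, both matrices have norm at most $2Lb^2$. Since $W\hat\Upsilon_{n_s}W=I$,
$$\max_{j\le m}\|\tilde\Sigma_j-(1-j/\tau)I\|\le\delta:=8\beta^2+2mD_s/\tau.$$
Consider the three conditions
$$\delta\le\tfrac14,\qquad\max_j\|\tilde\mu_j\|\le\varrho,\qquad\beta^{-1}\sum_j\tilde r_j\le\varrho^2.\tag{18}$$
If they hold, then (6) holds at every step, by induction and because $j/\tau\le1/2$. In that case $y_j=\tilde y_j$, and therefore $E_2\le\beta$ and $E_3\le\delta$. If the first condition fails, then $\min\{1,E_1+E_2+E_3\}\le4\delta$.

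For the other two conditions, all $L^p$ norms are restricted to the event that $\Lambda$ holds and the stage is active. By (A1), $\max_j\|\tilde\mu_j\|$ has $L^p$ norm at most $C\sqrt p$. Further,
$$\beta^{-1}\sum_j\tilde r_j\le\frac1L\sum_{j\le m}\big(b^2+\|\tilde v_j\|^2+\|\tilde\Sigma_{j-1}-\tilde\Sigma_{j-L}\|\big).$$
The summands with $j<3L$ are at most $3\beta^2$. By (A1) and (16), each of the others has $L^p$ norm at most $CpL/\tau$. The right side thus has $L^p$ norm at most $Cp$. Since $\varrho\ge\log(1/\gamma_s)$, the last two conditions in (18) fail with probability at most
$$C\exp\{-\log^2(1/\gamma_s)/C\}\le C\gamma_s.$$
This proves (17).

Stage 0 compares $\mathcal N(0,NI)$ with $g_1$, which is within $\epsilon_1$ of $\mathcal N(W_1S(n_1),\tau_1I)$. Hence
$$\mathbb E[V_11_\Lambda]\le C\{\sqrt{n_1/N}+\eta(\gamma_1)\}.$$

**The remaining time.** Fix $1\le s\le M$. By Lemma 1 and (11), the conditional law of $\{x_s-W_sS(n_s)\}/\sqrt{\tau_s}$ given $\mathcal F_{n_s}$ is within $\epsilon_s$ of the standard normal law. Moreover,
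$$\sqrt N\hat e-W_sS(n_s)=W_s\{S(N)-S(n_s)\}+(\Upsilon_N^{-1/2}-W_s)S(N),\tag{19}$$
$$\Upsilon_N-\hat\Upsilon_{n_s}=\frac1N\sum_{n\le N}\{I-Z(n)Z(n)^T\}+\frac1N\sum_{n>n_s}Q(n)-\frac{\tau_s}N\hat\Upsilon_{n_s}.$$
By (2), (13) and (16), the last matrix has $L^p$ norm at most
$$Cp\big(\sqrt{L/N}+\sigma^2\tau_s/N\big)\le Cp\sigma^2\sqrt{\tau_s/N}.$$
By (A1) and Cauchy–Schwarz, the vector (19), restricted to $\Lambda$, therefore has $L^p$ norm at most $Cp^{3/2}\sqrt{\tau_s}$. Combining this with (5) and (17), we obtain for $a>0$
$$\begin{aligned}\mathbb P\big(\|e-\hat e\|>a\sqrt{\tau_s/N}\big)\le4\,\mathbb P(\Lambda^c)+C\Big\{&\exp(-a^{2/3}/C)+\sqrt{n_1/N}\\&+\sum_{i=1}^s\eta(\gamma_i)+\sum_{i=1}^{s-1}\sqrt{m_i/\tau_i}\,\|D_i\|_2\Big\}.\end{aligned}\tag{20}$$

Call stage $i\ge1$ a *doubling* stage if $m_i=n_i$; in that case $\tau_i\ge N/2$. In every other stage, $m_i\ge\tau_i/3$ and $\tau_{i+1}\le2\tau_i/3$. In particular, $M\le C\log(N/L)$.

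The values $\gamma_i$ of the doubling stages with $m_i\le N/J$ are bounded by a geometric sequence with largest term $CJ^{-1/2}$. There are at most $1+\log_2J$ further doubling stages, each with $\gamma_i\le CJ^{-1/2}$. Summing geometrically over the remaining stages, we find for $J\ge3$
$$\sum_{i=1}^s\eta(\gamma_i)\le C\Big\{\eta(J^{-1/2})\log J+\eta\Big(\frac L{\sigma\sqrt{\tau_s}}\Big)\Big\}.\tag{21}$$

**Proof of Theorem 1(b).** Let $\Upsilon$ denote the limit and fix $\sigma>0$. By (13) and $\|Q(n)\|\le2KL$, both (A1) and (16) hold with some $A$ depending on $K$, $L$ and $\sigma$. Since $n_1\to\infty$ and $\Upsilon_N-\hat\Upsilon_N\to0$ in probability,
$$\limsup_N\mathbb P(\Lambda^c)\le\mathbb P(\lambda_{\min}(\Upsilon)\le\sigma^2).$$

Fix $\varepsilon>0$ and $\theta\in(0,1/2)$, and let $s$ be the first index with $\tau_s\le\theta N$. Then $\tau_s\ge\theta N/2$, so (21) tends to zero. For $1\le i<s$ we have $n_{i+1}/m_i\le3/\theta$, and hence
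$$D_i\le\frac6{\theta\sigma^2}\sup_{n\ge n_1}\|\hat\Upsilon_n-\Upsilon\|.$$
The right side tends to zero in $L^2$ by bounded convergence. Also $\sum_{1\le i<s}\sqrt{m_i/\tau_i}\le C\log(1/\theta)$. With $a=\varepsilon/\sqrt\theta$, inequality (20) gives
$$\limsup_N\mathbb P(\|e-\hat e\|>\varepsilon)\le4\,\mathbb P(\lambda_{\min}(\Upsilon)\le\sigma^2)+C\exp\{-(\varepsilon^2/\theta)^{1/3}/C\}.$$
Let first $\theta\to0$ and then $\sigma\to0$. The assertion on $T-t$ follows because $e$ is standard normal. ∎

**Proof of Theorem 1(c).** We have $J\le AN/L$, so (3) is trivial for $N<4L$ once $C$ is large enough. By (A2) and (13), each of the $M+1$ matrices in the definition of $\Lambda$ differs from $\Upsilon$ by at most $Cp\sigma^2\sqrt{L/n_1}$ in $L^p$. Thus
$$\mathbb P(\Lambda^c)\le C\log(N/L)\exp\{-\log^2(N/L)/C\}\le CL/N.$$
Since $m_i\le n_i$, (A2) also gives $\|D_i\|_2\le C\sqrt{L/m_i}$. Using $\sigma^2\le AL$, we get
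$$\begin{aligned}\mathbb P(\Lambda^c)+\sqrt{n_1/N}+\sum_{i=1}^{s-1}\sqrt{m_i/\tau_i}\,\|D_i\|_2&\le C\Big\{\sqrt{L/N}\log^2(N/L)+\sqrt{L/\tau_s}\Big\}\\&\le C\Big\{\frac{\log^2J}{\sqrt J}+\frac L{\sigma\sqrt{\tau_s}}\Big\}.\end{aligned}$$

Choose $a=C_1\log^2u$, with $C_1$ so large that the exponential in (20) is at most $1/u$. Put $\tau^*=(uL/(a\sigma))^2$. If $\tau^*<2L$, then $u$ is bounded by a constant and (3) is trivial. Otherwise let $s\ge1$ be the first index with $\tau_s\le\tau^*$. Then $\tau_s\ge\min(\tau^*,N)/2$, so that
$$a\sqrt{\tau_s/N}\le\frac{uL}{\sigma\sqrt N},\qquad\frac L{\sigma\sqrt{\tau_s}}\le\sqrt2\max\{a/u,J^{-1/2}\}.$$
Substituting into (20) and (21) proves (3). ∎

## Appendix C. The lower bound

We prove Theorem 2. The system is reliable because $\ell\le L$, and Condition (A) was verified in Example 1. If the conclusion fails, then $T'-t=o_{\mathbb P}(J^{-1/2})$ along a subsequence. Passing to a further subsequence, we may assume that $k=\lfloor L/\ell\rfloor\ge2$ is constant or tends to infinity. Put $k'=1$ in the first case and $k'=\lceil k/4\rceil$ in the second.

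Group the last $kk'$ runs into $k'$ *windows* of $k$ runs each. Their total length $\tau=kk'\ell$ is of order $L^2/\ell$, so $\tau/N$ is of order $1/J$. Put $n_*=N-\tau$.

**Exactness forces additivity.** Let $\Psi$ be a bounded function of $T'$ and the ranks up to time $n_*$. Fix a window and a history of positive probability preceding it. Let $F(u_1,\dots,u_k)$ be the conditional mean of $\Psi$ given this history and the ranks $u_1,\dots,u_k$ of the runs in the window.

After this particular history, replace the law of these $k$ ranks by any law with uniform marginals, and leave everything else unchanged. The window has length at most $L$, so the new system still satisfies (1). The distribution of $T'$ is therefore unchanged. Since the other histories are unaffected, its conditional distribution given our history is unchanged too.

It follows that $F$ has the same mean under all laws with uniform marginals. A sufficiently small multiple of any signed measure with zero marginals can be added to the uniform law, so $F$ is orthogonal to all such measures. By linear algebra,
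$$F(u_1,\dots,u_k)=\psi_1(u_1)+\dots+\psi_k(u_k)\tag{22}$$
for some functions $\psi_i$.

**Expansion of $t$.** Put $d_*=S(n_*)/\sqrt N$, $\omega=\Upsilon_{n_*}^{-1}d_*$ and $t_*=d_*^T\omega$. By (A2) and (13), $\Upsilon_{n_*}/\ell\to I$ in probability and $\Upsilon_N-\Upsilon_{n_*}=O_{\mathbb P}(\ell/J)$. The central limit theorem for the independent runs shows that $d_*/\sqrt\ell$, and hence $\sqrt\ell\,\omega$, is asymptotically standard normal.

Let $\zeta_1,\dots,\zeta_{kk'}$ be the values of $Z$ on the last runs, and put
$$\xi_j=\omega^T\zeta_j/\|\omega\|,\qquad\Xi=(kk')^{-1/2}\sum_j\xi_j.$$
On the event of vanishing probability where $\omega$ is undefined or zero, use a fixed unit vector in place of $\omega/\|\omega\|$. Given $\mathcal F_{n_*}$, the $\xi_j$ are independent, with mean zero, variance one and $|\xi_j|\le\sqrt K$.

Since $d-d_*=\ell N^{-1/2}\sum_j\zeta_j=O_{\mathbb P}(\sqrt{\ell/J})$, expanding the quadratic form gives
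$$t=t_*+2\sqrt\ell\,\|\omega\|\sqrt{\tau/N}\;\Xi+O_{\mathbb P}(1/J).$$
Our assumption on $T'$ now implies
$$\Xi':=\frac{T'-t_*}{2\sqrt\ell\,\|\omega\|\sqrt{\tau/N}}=\Xi+o_{\mathbb P}(1),$$
where we put $\Xi'=0$ on the exceptional event. Note that $\Xi'$ is a function of $T'$ and the ranks up to time $n_*$.

**Constant $k$.** Take $\Psi=\min\{\Xi'^2,kK\}$. By (22), $\mathbb E[\Psi\xi_1\xi_2]=0$. However, $\Xi^2\le kK$, so bounded convergence gives
$$\mathbb E[\Psi\xi_1\xi_2]=\mathbb E[\Xi^2\xi_1\xi_2]+o(1)=2/k+o(1).$$
This is a contradiction.

**Growing $k$.** Take $\Psi=1_{\{\Xi'>0\}}$. Then $0\le F\le1$, so the oscillations of the $\psi_i$ in (22) sum to at most one. The covariance of $\psi_i$ with the corresponding $\xi_j$ is at most half the oscillation of $\psi_i$. Each window therefore contributes at most $1/2$ to $\mathbb E[\Psi\sum_j\xi_j]$, and
$$\mathbb E[\Psi\Xi]\le\tfrac12\sqrt{k'/k}\to\tfrac14.$$
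On the other hand, $\Xi$ is asymptotically standard normal and bounded in $L^2$, and $\Xi'-\Xi\to0$ in probability. Hence $\mathbb E[\Psi\Xi]\to1/\sqrt{2\pi}>1/4$, which is again a contradiction. ∎

## References

Anderson, J. L. (1996). A method for producing and evaluating probabilistic forecasts from ensemble model integrations. *J. Climate* 9, 1518–1530.

Arnold, S., Henzi, A. and Ziegel, J. F. (2023). Sequentially valid tests for forecast calibration. *Ann. Appl. Stat.* 17, 1909–1935.

Bröcker, J. (2018). Assessing the reliability of ensemble forecasting systems under serial dependence. arXiv:1804.05770.

Bröcker, J. (2020). Uniform reliability tests for forecasting systems with small lead time. arXiv:2012.04421.

Bröcker, J. and Ben Bouallègue, Z. (2020). Stratified rank histograms for ensemble forecast verification under serial dependence. *Q. J. R. Meteorol. Soc.* 146, 1976–1990.

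Dempsey, W. and Huch, E. (2025). Stable central limit theorems for discrete-time lag martingale difference arrays: applications to dynamic causal inference. arXiv:2510.06524.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2494–2524.

Föllmer, H. (1981). Calcul d'Itô sans probabilités. *Séminaire de Probabilités XV*, 143–150.

Grob, A., Daniele, M. and Ziegel, J. (2026). Sequentially valid inference for probabilistic inflation forecasts. arXiv:2608.23064.

Hamill, T. M. (2001). Interpretation of rank histograms for verifying ensemble forecasts. *Mon. Weather Rev.* 129, 550–560.

Jolliffe, I. T. and Primo, C. (2008). Evaluating rank histograms using decompositions of the chi-square test statistic. *Mon. Weather Rev.* 136, 2133–2139.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

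Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 146–163.

Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58, 527–535.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.

Zhang, Z., Ramdas, A. and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.* 52; arXiv:2305.16539.
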